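# Exact Time-Headway Thresholds for String Stability of Switched Vehicle Platoons

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much time headway a platoon of third-order vehicles with switching powertrain lags needs under three-gain constant-time-headway control. String stability here means that disturbance gains are bounded independently of the platoon length.

First, each lag in a predecessor-following chain is unknown and switches arbitrarily in $[\underline\tau,\bar\tau]$, independently of the other vehicles. For an acceleration gain $0\le k_3\le2$, the infimal $\mathcal L_2$ string-stable headway is exactly $2\bar\tau/(1+2k_3)$. This is the value known for constant lags, although the gain of a single link can now be arbitrarily large. The same value holds for larger $k_3$ if $\bar\tau/\underline\tau\le1+2/k_3$ or if switching is synchronous.

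Second, consider synchronous switching with arbitrary mode-dependent gains scaled inversely with the headway, and assume that a planar subsystem is exponentially stable. One complex three-state switched system then determines a critical headway $h^\star$. Above $dh^\star$, every look-ahead graph of in-degree at most $d$ has length-independent $\mathcal L_q$ gains from the leader for $1\le q\le\infty$, and attack-estimation errors on all links accumulate at most logarithmically. Below $dh^\star$, some such graph loses exponential stability or amplifies exponentially. Stability exactly at the thresholds is not addressed.

## I. Introduction

The time headway of a platoon sets its road capacity, and string stability limits how small the headway can be [2], [3]. For constant powertrain lags bounded by $\tau_0$, the limit is known. With acceleration feedforward gain $k_a$, it is $2\tau_0/(1+k_a)$ [4]. The proof uses transfer functions, so it does not apply when gear shifts or propulsion changes make the lag switch.

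Eslami and Yu [1] studied switching lags together with false data injection on the vehicle-to-vehicle links. They gave a common linear matrix inequality (LMI) under which no link of a predecessor chain amplifies acceleration. Their model is fleet-synchronous, and their bound on the effect of attack-estimation errors grows linearly with the number of attacked links. They list vehicle-specific switching as future work and note that peak accelerations are not covered.

Related work treats switching caused by communication losses [5]. Sufficient link-by-link conditions are also available under random delays [6] and input constraints [7]. Disturbances acting on every vehicle of a time-invariant chain are studied in [8].

These results do not locate the boundary of string stability under switching. Section V shows that neither of the usual tests can locate it. A switched platoon can be string stable while one link has a very large gain. It can also amplify exponentially while every frozen mode is string stable.

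The contributions of this paper are the following.

1. For unknown, vehicle-specific lag switching with no dwell time, the infimal headway of the predecessor chain is $2\bar\tau/(1+2k_3)$ whenever $0\le k_3\le2$. Larger $k_3$ is covered for a limited lag ratio or synchronous switching (Theorem 1). The controller needs no mode information.
2. For synchronous switching with mode-dependent gains, an exact headway threshold is obtained under a planar stability assumption (Theorem 2). It is the same in every $\mathcal L_q$ norm, including the peak norm, and it extends to look-ahead graphs. Under arbitrary switching it reduces to a Floquet test on ring roads (Corollary 1).
3. With all links attacked, the factor $N$ in the bound of [1] becomes $\sqrt N$ in the first setting and $\log N$ in the second.

The key step for Theorem 1 is a storage function built from a running maximum along the platoon. Weighted maxima are classical in asynchronous iterations [9], and here one is combined with an energy identity without loss in the constant. Theorem 2 uses the modal reduction of [10], a Riccati decoupling [11], and Fourier estimates of the kind used for difference schemes [12].

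Section II formulates the problem. Sections III and IV treat vehicle-specific and synchronous switching. Section V gives case studies, and Section VI concludes.

*Notation:* $|\cdot|$ is the Euclidean or induced norm, and $\|f\|_{q,T}$ is the $\mathcal L_q$ norm on $[0,T]$. The power seminorm is $\|f\|_{\mathcal P}=\limsup_{T\to\infty}T^{-1/2}\|f\|_{2,T}$. Positive constants $c,C$ may change from line to line. They never depend on the platoon length, the particular switching signals, time, or the inputs.

## II. Problem Formulation

### A. Communication Graph

Vehicle $0$ leads followers $1,\dots,N$. In a *look-ahead graph*, follower $i$ receives data from a nonempty set $\mathcal I_i\subset\{0,\dots,i-1\}$. Its in-degree $d_i$ is the size of $\mathcal I_i$. The *chain* is the graph with $\mathcal I_i=\{i-1\}$.

### B. Switched Vehicle Dynamics

Each follower obeys
$$\dot s_i=v_i,\qquad \dot v_i=a_i,\qquad \tau_i(t)\dot a_i=-a_i+u_i,$$
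where $\tau_i$ is measurable and $0<\underline\tau\le\tau_i(t)\le\bar\tau$. The leader acceleration $a_0$ is an external input.

### C. Controller and Attack Residuals

Let $\tilde s_i,\tilde v_i$ be the deviations from a nominal constant-speed formation. For a headway $h>0$, set
$$\zeta_i=\sum_{j\in\mathcal I_i}(\tilde s_j-\tilde s_i)-h\tilde v_i,\qquad \Delta_i=\sum_{j\in\mathcal I_i}(v_j-v_i).$$
On the chain, these are the spacing error and the relative velocity. The attack-compensated controller of [1] gives
$$\begin{aligned}
\dot\zeta_i&=\Delta_i-ha_i,\qquad \dot\Delta_i=\sum_{j\in\mathcal I_i}(a_j-a_i),\\
\tau_i\dot a_i&=k_1\zeta_i+k_2\Delta_i+k_3\dot\Delta_i-a_i+w_i .
\end{aligned}\tag{1}$$
Here $w_i=[k_1\ k_2\ k_3]\sum_{j\in\mathcal I_i}r_{ij}$, and $r_{ij}$ is the attack-estimation error on link $(i,j)$. Under the hypotheses of [1, Theorem 1], these errors are bounded for bounded-rate attacks. Below, $w_i$ is an arbitrary input.

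Write $\xi_i=[\zeta_i/h,\ \Delta_i/h,\ a_i]^\top$. The next definition is a length-independent requirement of the type used in [3].

**Definition 1.** The chain is *string stable* over a class of switching signals if there is $C$ such that
$$\|a_N\|_{2,T}^2+\sum_{i=1}^N|\xi_i(T)|^2\le C\Big(\sum_{i=1}^N|\xi_i(0)|^2+\|a_0\|_{2,T}^2+\sum_{i=1}^N\|w_i\|_{2,T}^2\Big)\tag{2}$$
for all $N$, $T$, initial states, inputs, and signals in the class.

## III. Vehicle-Specific Switching

This section considers the chain with constant gains.

**Assumption 1.** The gain $k_3$ is nonnegative, and at least one of the following holds:

- (a) $k_3\le2$;
- (b) $k_3(\bar\tau/\underline\tau-1)\le2$;
- (c) the lags are restricted by $\tau_1(t)=\dots=\tau_N(t)$.

No other restriction is placed on the lag signals.

### A. A Running-Maximum Storage Function

Define matrices on $\mathbb R^N$ by
$$(Dx)_i=x_i-x_{i-1}\quad(x_0:=0),\qquad P=I+k_3D,\qquad \mathcal T=\operatorname{diag}(\tau_i),$$
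and put $\theta=k_3/(1+k_3)$. Summation by parts gives
$$x^\top Dx=\tfrac12|Dx|^2+\tfrac12x_N^2.\tag{3}$$
Hence $|P^{-1}|\le1$. Also $|P|\le1+2k_3$.

The difficulty is that $e^\top\mathcal T^{-1}Pe$ can be negative when neighboring lags differ greatly. The following lemma provides a substitute for the quadratic storage $|e|^2/2$.

**Lemma 1.** Under Assumption 1, there is a convex function $\Psi$ on $\mathbb R^N$ with $\frac12|e|^2\le\Psi(e)\le C|e|^2$ and the following property. At every $e$, it has a subgradient $g$ such that $g_ie_i\ge0$ for all $i$ and
$$g^\top\mathcal T^{-1}Pe\ \ge\ \frac{|e+g|^2}{4\bar\tau}\tag{4}$$
for every admissible $\mathcal T$.

*Proof.* In cases (b) and (c), take $\Psi=|e|^2/2$ and $g=e$. By (3),
$$e^\top Pe\ge|e|^2+\tfrac{k_3}2|De|^2,$$
which settles (c). In case (b), write $\bar\tau/\tau_i=1+\delta_i$, where $\delta_i\ge0$ and $k_3\delta_i\le2$. Completing the square gives
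$$\delta_ie_i(Pe)_i\ge-\tfrac14\delta_ik_3^2(De)_i^2\ge-\tfrac{k_3}2(De)_i^2 .$$
Summing over $i$ and adding the preceding inequality proves (4).

It remains to treat $0<k_3\le2$. Define
$$m_0=0,\qquad m_i=\max\{|e_i|,\theta m_{i-1}\},\qquad \Psi(e)=\tfrac12\sum_{i=1}^Nm_i^2 .$$
Since $m_i=\max_{j\le i}\theta^{i-j}|e_j|$, the function $\Psi$ is convex and $|e|^2\le2\Psi\le|e|^2/(1-\theta^2)$.

Call $i$ a *record* if $m_i=|e_i|$. Index $1$ is a record. Split $\{1,\dots,N\}$ into blocks, each consisting of a record and the non-records that follow it. For a block with record $i$ and length $\ell$, set
$$\lambda=\sum_{j=0}^{\ell-1}\theta^{2j},\qquad g_i=\lambda e_i,$$
and set $g=0$ on the rest of the block. With these blocks fixed, every $e'$ satisfies $\Psi(e')\ge\frac12\sum_{\text{blocks}}\lambda(e_i')^2$, with equality at $e'=e$. Thus $g$ is a subgradient.

Fix a block, and write $x=|e_i|$, $m_-=m_{i-1}$, and $m_+=m_{i+\ell-1}=\theta^{\ell-1}x$. Since $|e_{i-1}|\le m_-$ and $x\ge\theta m_-$,
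$$g_i(Pe)_i\ge\lambda x\big((1+k_3)x-k_3m_-\big)\ge0.\tag{5}$$
Every term of $g^\top Pe$ is therefore nonnegative, so $g^\top\mathcal T^{-1}Pe\ge g^\top Pe/\bar\tau$.

Inside the block, $|e_{i+j}|\le\theta^jx$. Hence
$$\sum_{j\in\text{block}}(e_j+g_j)^2\le\big((1+\lambda)^2+\lambda-1\big)x^2=(\lambda^2+3\lambda)x^2.$$
Combine this with (5) and $2\lambda xm_-\le\lambda^2x^2+m_-^2$ to obtain
$$\sum_{j\in\text{block}}\Big(g_j(Pe)_j-\tfrac14(e_j+g_j)^2\Big)\ge\tfrac{k_3}2(m_+^2-m_-^2)+Bx^2,\tag{6}$$
where
$$B=(1+k_3)\lambda-\tfrac{k_3}2\lambda^2-\tfrac14(\lambda^2+3\lambda)-\tfrac{k_3}2\theta^{2\ell-2}.$$
The geometric sum satisfies $(1+2k_3)(\lambda-1)=k_3^2(1-\theta^{2\ell-2})\le k_3^2$. Eliminating $\theta^{2\ell-2}$ gives
$$B=\frac{\lambda-1}4\Big(3+\frac2{k_3}-(1+2k_3)(\lambda-1)\Big)\ge\frac{(\lambda-1)(2-k_3)(1+k_3)^2}{4k_3}\ge0 .$$
Sum (6) over the blocks. The boundary terms telescope to $k_3m_N^2/2\ge0$. Thus $g^\top Pe\ge|e+g|^2/4$, and (4) follows. ∎

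### B. The Minimum Headway

The next theorem shows that switching does not raise the infimal headway.

**Theorem 1.** Let Assumption 1 hold, and put
$$h_{\min}=\frac{2\bar\tau}{1+2k_3}.$$

1. Let $h>h_{\min}$. Choose any $k_2$ with
$$\frac1h<k_2<\frac{1+2k_3}{2\bar\tau}.\tag{7}$$
There is $\bar k_1>0$, depending only on $h,k_2,k_3,\bar\tau$, such that the chain is string stable for $0<k_1<\bar k_1$. For each $N$, it is also exponentially stable uniformly over the lag signals.
2. If $h<h_{\min}$, no choice of $k_1,k_2$ makes the chain string stable.

*Proof.* **Part 1.** Let $\iota$ be the first coordinate vector of $\mathbb R^N$. In stacked form, (1) reads
$$\dot\zeta=\Delta-ha,\qquad\dot\Delta=-Da+a_0\iota,\qquad\mathcal T\dot a=k_1\zeta+k_2\Delta-Pa+f,$$
where $f=k_3a_0\iota+w$. Put $\varepsilon=hk_2-1>0$ and
$$\begin{gathered}
\alpha=P^{-1}(k_1\zeta+k_2\Delta),\qquad e=a-\alpha,\qquad z=P^{-1}a,\qquad y=Dz,\\
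x=P^{-1}\zeta,\qquad\rho=\dot x,\qquad\pi=P^{-1}\iota .
\end{gathered}$$
The vector $\alpha$ is the acceleration that an unforced platoon without lag would have. Since $P$ and $D$ commute,
$$\begin{aligned}
a&=z+k_3y,&\alpha&=k_1x+k_2\rho+(1+\varepsilon)z,\\
\dot\alpha&=k_1\rho-k_2y+k_2a_0\pi,\qquad&\dot e&=\mathcal T^{-1}(f-Pe)-\dot\alpha .
\end{aligned}\tag{8}$$

Consider
$$V=\tfrac12|\alpha|^2+\Psi(e)+\frac{k_1^2}{2\varepsilon}|x|^2 .$$
The bounds on $P$, $P^{-1}$ and $\Psi$ make $V$ equivalent to $\sum_i|\xi_i|^2$, uniformly in $N$.

The function $\Psi(e(t))$ is locally absolutely continuous. Wherever it and $e$ are differentiable, its derivative equals $g^\top\dot e$ for every subgradient $g$. This follows by applying the subgradient inequality on both sides of $t$. With $g$ from Lemma 1, almost everywhere $\dot V=I_1+I_2+I_3$, where
$$\begin{aligned}
I_1&=-k_2(\alpha-g)^\top y-g^\top\mathcal T^{-1}Pe,\\
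I_2&=k_1(\alpha+k_1x/\varepsilon-g)^\top\rho,\\
I_3&=k_2a_0(\alpha-g)^\top\pi+g^\top\mathcal T^{-1}f .
\end{aligned}$$
Write $n=e+g$ and $Q=|y|^2+|n|^2$. Then $\alpha-g=z+k_3y-n$. Also $|e|,|g|\le|n|$, because $g_ie_i\ge0$.

By (3) and (4),
$$I_1\le-\tfrac{k_2}2z_N^2-k_2\big(k_3+\tfrac12\big)|y|^2+k_2|y||n|-\frac{|n|^2}{4\bar\tau}.$$
The form in $(|y|,|n|)$ is negative definite exactly when $k_2\bar\tau<k_3+\frac12$, which holds by (7). Hence $I_1\le-\frac{k_2}2z_N^2-3c_0Q$ for some $c_0>0$.

Next, (8) gives
$$\alpha+\frac{k_1}\varepsilon x=\frac{(1+\varepsilon)(k_3y-e)-k_2\rho}{\varepsilon}.$$
Young's inequality therefore yields
$$I_2\le-\frac{k_1k_2}{2\varepsilon}|\rho|^2+\frac{k_1\varepsilon}{2k_2}\Big|\frac{1+\varepsilon}\varepsilon(k_3y-e)-g\Big|^2\le-\frac{k_1k_2}{2\varepsilon}|\rho|^2+C_0k_1Q .$$
Both $c_0$ and $C_0$ can be chosen as continuous functions of $h,k_2,k_3,\bar\tau$ alone. Set $\bar k_1=c_0/C_0$.

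Finally, $\pi_i=\theta^{i-1}/(1+k_3)$ and $|z_i|=|y_1+\dots+y_i|\le\sqrt i\,|y|$. Thus $|\pi|\le1$ and $|z^\top\pi|\le C|y|$. Consequently,
$$I_3\le C\sqrt Q\,(|a_0|+|w|)\le c_0Q+C(a_0^2+|w|^2).$$
Only this last estimate has a constant that depends on $\underline\tau$. Adding the three bounds gives
$$\dot V+\tfrac{k_2}2z_N^2+c_0Q+\frac{k_1k_2}{2\varepsilon}|\rho|^2\le C(a_0^2+|w|^2).\tag{9}$$
Since $a_N=z_N+k_3y_N$, integration proves (2). For fixed $N$, the vectors $y,e,\rho$ determine the state linearly through (8). Thus (9) also proves exponential stability.

**Part 2.** Only the constant lags $\tau_i\equiv\bar\tau$ are needed. The bound is then that of [4], and a short proof is included for completeness.

Suppose (2) holds. One follower is controllable from $w_1$, and (2) bounds its controllability Gramian. Its state matrix is therefore Hurwitz, and in particular $k_1>0$. With $b=k_2+hk_1$, the link transfer function is
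$$H(s)=\frac{k_3s^2+k_2s+k_1}{\bar\tau s^3+(1+k_3)s^2+bs+k_1}.$$
By (2), $\|H^N\|_\infty$ is bounded in $N$, so $\|H\|_\infty\le1$. At $s=\mathrm j\omega$, the squared modulus of the denominator minus that of the numerator equals $\omega^2F(\omega^2)$, where
$$F(X)=\big(\bar\tau X-b+\tfrac1h\big)^2+\big(1+2k_3-\tfrac{2\bar\tau}h\big)X-\big(k_2-\tfrac1h\big)^2 .$$
Hence $F\ge0$ on $[0,\infty)$.

Let $h<h_{\min}$. If $b>1/h$, then $F\big((b-1/h)/\bar\tau\big)<0$. If $b\le1/h$, then $k_2<b\le1/h$ gives $F(0)<0$. Either case is a contradiction. ∎

**Remark 1.** Dividing the last equation of (1) by $1+k_3$ gives the model of [4] with $k_a=\theta$ and $\tau_0=\bar\tau/(1+k_3)$. Then $h_{\min}=2\tau_0/(1+k_a)$, and case (a) is $k_a\le2/3$. Since Part 2 uses one frozen mode, mode-dependent $k_1,k_2$ cannot lower the threshold.

**Remark 2.** Dividing (2) by $T$ gives
$$\|a_N\|_{\mathcal P}^2\le C\Big(\|a_0\|_{\mathcal P}^2+\sum_i\|w_i\|_{\mathcal P}^2\Big).$$
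Uniformly bounded residuals on all links thus contribute $O(\sqrt N)$. Square-summable residual levels give a length-independent bound, whereas the bound in [1] needs summability.

## IV. Fleet-Synchronous Switching

Theorem 1 selects the gains. This section analyzes given gains in the synchronous model of [1].

### A. The Critical Headway

Let $\Sigma$ be any nonempty set of piecewise constant signals $\sigma$ with values in a finite mode set. Examples are all such signals, a dwell-time class, or one periodic schedule. In mode $p$, every follower has lag $\tau_p$ and gains $k_{j,p}=\kappa_{j,p}/h$, $j=1,2,3$. Any gains can be written this way. The $\kappa_{j,p}$ are held fixed when headways are compared.

Define $C_a=[0\ 0\ 1]$ and
$$\Lambda_p=\begin{bmatrix}0&1&-1\\0&0&0\\ \kappa_{1,p}/\tau_p&\kappa_{2,p}/\tau_p&-1/\tau_p\end{bmatrix},\qquad b_p=\begin{bmatrix}0\\1\\ \kappa_{3,p}/\tau_p\end{bmatrix}.$$
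Then (1) becomes
$$\dot\xi_i=\Lambda_\sigma\xi_i+\frac1hb_\sigma\sum_{j\in\mathcal I_i}(a_j-a_i)+C_a^\top\frac{w_i}{\tau_\sigma}.\tag{10}$$

For $\mu\in\mathbb C$, let $\Phi(t,s;\mu)$ be the transition matrix of
$$\dot y=(\Lambda_\sigma-\mu b_\sigma C_a)y,\qquad y\in\mathbb C^3.\tag{11}$$
Call $\mu$ *stable* if (11) is exponentially stable uniformly over $\sigma\in\Sigma$ and initial times. Define
$$h^\star=\sup\Big(\{0\}\cup\{2\operatorname{Re}(1/\mu):\ \mu\ne0\text{ is not stable}\}\Big).\tag{12}$$

**Assumption 2.** The planar system
$$\dot\eta=U_\sigma\eta,\qquad U_p=\begin{bmatrix}0&-1\\ \kappa_{1,p}/\tau_p&-1/\tau_p\end{bmatrix},$$
is exponentially stable uniformly over $\Sigma$ and initial times.

**Remark 3.** This system describes vehicles that accelerate in unison. Assumption 2 holds under arbitrary switching if $\kappa_1$ is mode independent and $0<\kappa_1\tau_p<1$ for all $p$. Indeed, with $X=\kappa_1\eta_1$ and $Y=\eta_2-X$,
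$$\tfrac12\tfrac{d}{dt}(X^2+Y^2)=-\kappa_1X^2-(1/\tau_\sigma-\kappa_1)Y^2 .$$

We repeatedly use one consequence of Gronwall's inequality. If a transition matrix is bounded by $Me^{-2\nu(t-s)}$, a coefficient perturbation of norm at most $\nu/M$ leaves it bounded by $Me^{-\nu(t-s)}$. In particular, the stable set is open, and the stability constants are uniform on its compact subsets.

### B. Propagation Estimates

The point $\mu=0$ is never stable, because $y_2$ is then conserved. The next lemma describes the nearby values, which correspond to long waves.

**Lemma 2.** Under Assumption 2, there are $\mu_0,\nu>0$ with the following property. For every $\sigma\in\Sigma$ and $t\ge s\ge0$, with $T=t-s$, there is a real number $J$ with $|J|\le CT$ such that, for $|\mu|\le\mu_0$,
$$\begin{gathered}
ce^{\operatorname{Re}\varphi}\le|\Phi(t,s;\mu)|\le C\big(e^{\operatorname{Re}\varphi}+e^{-\nu T}\big),\\
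|\Phi(t,s;\mu)C_a^\top|\le C\big(|\mu|^2e^{\operatorname{Re}\varphi}+e^{-\nu T}\big).
\end{gathered}\tag{13}$$
Here $\varphi$ is a complex number satisfying
$$|\varphi+\mu T+\mu^2J|\le C|\mu|^3T.\tag{14}$$
Moreover, $h^\star<\infty$.

*Proof.* Put $x=y_2-\mu y_1$ and $\eta=[y_1,y_3]^\top$. Then (11) becomes
$$\dot x=-\mu x-\mu^2\eta_1,\qquad\dot\eta=U_\sigma(\mu)\eta+f_\sigma x,$$
where $U_p(\mu)=U_p+O(|\mu|)$ and $f_p=[1,\ \kappa_{2,p}/\tau_p]^\top$. Let $R\in\mathbb C^2$ solve
$$\dot R=U_\sigma(\mu)R+(\mu+\mu^2R_1)R+f_\sigma,\qquad R(s)=0 .$$

Write the bound in Assumption 2 as $Me^{-2\nu T}$, and put $R_*=M\max_p|f_p|/\nu$. For small $\mu_0$, the coefficient perturbation is at most $\nu/M$ as long as $|R|\le2R_*$. Variation of constants then gives $|R|\le R_*$. Hence $R$ exists globally and obeys this bound. Comparing with the real solution $R^0$ at $\mu=0$ gives $|R-R^0|\le C|\mu|$.

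For $\tilde\eta=\eta-Rx$, differentiation gives
$$\dot{\tilde\eta}=U_\sigma(\mu)\tilde\eta+\mu^2R\tilde\eta_1,\qquad\dot x=-(\mu+\mu^2R_1)x-\mu^2\tilde\eta_1 .$$
For small $\mu_0$, it follows that $|\tilde\eta(t)|\le Me^{-\nu T}|\eta(s)|$. Define
$$\varphi(t)=-\int_s^t(\mu+\mu^2R_1),\qquad J=\int_s^tR_1^0 .$$
Then (14) holds, and
$$x(t)=e^{\varphi(t)}\Big(x(s)-\mu^2\int_s^te^{-\varphi(u)}\tilde\eta_1(u)\,du\Big).$$
Shrink $\mu_0$ so that $|\varphi(u)|\le\nu(u-s)/2$. The integral is then bounded by $C|\eta(s)|$.

This proves both upper bounds in (13), since $y(s)=C_a^\top$ gives $x(s)=0$. For the lower bound, take $y(s)=[0,1,0]^\top$, which gives $x(t)=e^{\varphi(t)}$.

Finally, (14) implies $\operatorname{Re}\varphi\le-|\mu|^2(\operatorname{Re}(1/\mu)-C)T$. Every $\mu$ with sufficiently large $\operatorname{Re}(1/\mu)$ has $|\mu|\le\mu_0$ and is therefore stable. ∎

For $\gamma>0$, expand the entire function
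$$\Phi\big(t,s;\gamma(1-z)\big)=\sum_{k\ge0}\Phi_k(t,s)z^k .$$
On a chain with headway $1/\gamma$, the matrix $\Phi_k$ maps the state of one follower to that of the follower $k$ places behind it. The next lemma shows that this response travels at speed $\gamma$ and spreads diffusively.

**Lemma 3.** Let Assumption 2 hold and $1/\gamma>h^\star$. There is $\delta>0$ such that, with $T=t-s$,
$$|\Phi_k(t,s)|+(1+T)|\Phi_k(t,s)C_a^\top|\le C\psi_k(T),\tag{15}$$
where
$$\psi_k(T)=\frac1{\sqrt{1+T}}\exp\Big(-\frac{\delta|k-\gamma T|}{\sqrt{1+T}}\Big).$$
Furthermore, uniformly in $T$ and $k$,
$$\sum_{k\ge0}\psi_k(T)\le C,\qquad\int_0^\infty\psi_k(T)\,dT\le C,\qquad\int_0^\infty\frac{\psi_k(T)}{1+T}\,dT\le\frac C{1+k}.\tag{16}$$

*Proof.* Choose $h_1\in(h^\star,1/\gamma)$. By (12), every nonzero $\mu$ with $2\operatorname{Re}\mu=h_1|\mu|^2$ is stable. For small such $\mu$, we have $\operatorname{Re}(\mu^2)=-|\mu|^2+O(|\mu|^4)$. Thus (14) gives
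$$\operatorname{Re}\varphi\ge|\mu|^2\big(J-h_1T/2-C|\mu|T\big).$$
Fix one such $\mu$ with $h_1/2+C|\mu|<1/(2\gamma)$. Its stability and the lower bound in (13) bound $\operatorname{Re}\varphi$ from above. Consequently,
$$K:=\gamma T/2-\gamma^2J\ge cT-C,\qquad|K|\le CT.\tag{17}$$

Now take $\mu=\gamma(1-e^u)$ with $u=\beta+\mathrm j\omega$. For small $u$, (14) becomes
$$\varphi=\gamma Tu+Ku^2+O(|u|^3T).$$
By (17), there is $\omega_0>0$ such that
$$\operatorname{Re}\varphi\le\gamma T\beta+C\beta^2T-c\omega^2T+C\qquad(|\beta|,|\omega|\le\omega_0).\tag{18}$$

The points with $\beta=0$ and $\omega_0\le|\omega|\le\pi$ satisfy $2\operatorname{Re}(1/\mu)=1/\gamma$. They form a compact stable set. After decreasing $\nu$, choose $\delta\le\min\{\omega_0,\nu/(2\gamma)\}$ so that $|\Phi|\le Ce^{-\nu T}$ for these $\omega$ and all $|\beta|\le\delta$.

Apply Cauchy's formula on $|z|=e^\beta$, where
$$\beta=\delta\operatorname{sgn}(k-\gamma T)/\sqrt{1+T}.$$
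Then $\beta^2T\le\delta^2$ and $e^{-\nu T}\le Ce^{\gamma T\beta}(1+T)^{-3/2}$. By (13) and (18),
$$|\Phi_k|\le Ce^{\beta(\gamma T-k)}\Big(\int_{-\omega_0}^{\omega_0}e^{-c\omega^2T}d\omega+(1+T)^{-3/2}\Big)\le C\psi_k(T).$$
For $\Phi_kC_a^\top$, the integrand has the extra factor $|\mu|^2\le C(\beta^2+\omega^2)$. This gains a factor $(1+T)^{-1}$ and proves (15).

The first bound in (16) is a geometric sum. For the integrals, split at $\gamma T=k/2$ and $\gamma T=2k$. Between these points, $1+T$ is comparable to $1+k$, which gives the stated bounds. Outside them, $|k-\gamma T|\ge(k+\gamma T)/3$, so $\psi_k(T)\le Ce^{-c(\sqrt k+\sqrt T)}$. ∎

### C. The Threshold Theorem

Fix an integer $d\ge1$. The *layered graph* divides the followers into consecutive groups of $d$. The first group listens to the leader, and every later follower listens to the whole preceding group. For $d=1$, this is the chain.

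For $1\le q\le\infty$, let $\Gamma_N$ be the supremum over $\Sigma$ of the zero-state $\mathcal L_q$ gain from $a_0$ to $a_N$ on the layered graph.

**Theorem 2.** Let Assumption 2 hold.

1. If $h>dh^\star$, one constant $C$ serves for all look-ahead graphs with in-degrees at most $d$, all $\sigma\in\Sigma$, and all $1\le q\le\infty$. From zero initial states,
$$\|\xi_i\|_{q,T}\le C\Big(\|a_0\|_{q,T}+\big(2+\ln(di)\big)\max_{j\le i}\|w_j\|_{q,T}\Big).\tag{19}$$
With zero inputs, $\sup_{i,t}|\xi_i(t)|\le C\max_j|\xi_j(0)|$.
2. If $h<dh^\star$, then either a follower of in-degree $d$ is not uniformly exponentially stable, or $\limsup_N\Gamma_N^{1/N}>1$ for every $q$.
3. For the chain, whenever $1/h$ is stable,
$$\lim_{N\to\infty}\Gamma_N^{1/N}=\sup\big\{|1-h\mu|^{-1}:\ \mu\text{ is not stable}\big\}$$
for every $q$.

*Proof.* Put $\gamma=d/h$, $E_p=\gamma b_pC_a$ and $A_p=\Lambda_p-E_p$.

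**Part 1.** Define the nonnegative matrix $W$ by $W_{ii}=1-d_i/d$ and $W_{ij}=1/d$ for followers $j\in\mathcal I_i$, with all other entries zero. Put $\chi_i=1/d$ if $0\in\mathcal I_i$, and $\chi_i=0$ otherwise. Then $W\mathbf 1+\chi=\mathbf 1$, so $\sum_kW^k\chi\le\mathbf 1$.

The stacked state matrix of (10) is $I\otimes A_\sigma+W\otimes E_\sigma$. Its transition matrix is $\sum_kW^k\otimes\Phi_k$. The bound for zero inputs follows from (15) and the first inequality in (16).

From zero initial states,
$$\xi_i(t)=\sum_{k\ge0}\int_0^t\Phi_k(t,s)\Big(\gamma b_{\sigma(s)}(W^k\chi)_i\,a_0(s)+C_a^\top\frac{(W^kw(s))_i}{\tau_{\sigma(s)}}\Big)ds .$$
Young's convolution inequality and Lemma 3 give
$$\|\xi_i\|_{q,T}\le C\|a_0\|_{q,T}+C\sum_{k\ge0}\frac{(W^k\mathbf 1)_i}{1+k}\max_{j\le i}\|w_j\|_{q,T}.$$

Let $S_i=\sum_k(W^k\mathbf 1)_i$ and $S_0=0$. These sums are finite because $W$ is triangular with diagonal entries in $[0,1)$. From $S=\mathbf 1+WS$, we get $S_i\le d+\max_{j<i}S_j$, and hence $S_i\le di$. Since $(W^k\mathbf 1)_i\le1$, splitting the displayed sum at $k=di$ bounds it by $2+\ln(di)$. This proves (19).

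**Parts 2 and 3.** A follower of in-degree $d$ has state matrix $A_\sigma$, so assume that $\gamma$ is stable. Let $G$ be the zero-state operator $v\mapsto C_a\xi$ of $\dot\xi=A_\sigma\xi+\gamma b_\sigma v$, acting on $\mathcal L_q$. By submultiplicativity,
$$\varrho=\lim_{n\to\infty}\Big(\sup_{\sigma\in\Sigma}\|G^n\|\Big)^{1/n}$$
exists. We claim that
$$\varrho=\sup\big\{|1-\mu/\gamma|^{-1}:\ \mu\text{ is not stable}\big\}.\tag{20}$$

Suppose $\gamma(1-z)$ is stable for all $|z|\le r$. Cauchy's formula gives $|\Phi_k(t,s)|\le Cr^{-k}e^{-c(t-s)}$. The kernel of $G^n$ is $\gamma C_a\Phi_{n-1}(t,s)b_{\sigma(s)}$, so $\varrho\le1/r$. This proves one inequality in (20).

For the other, let $|z|\varrho<1$. Then $(I-zG)^{-1}=\sum_nz^nG^n$ is bounded uniformly over $\Sigma$. Together with the stability of $A_\sigma$, this shows that the zero-state solutions of
$$\dot y=(A_\sigma+zE_\sigma)y+f$$
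satisfy $\|y\|_q\le C\|f\|_q$.

We now use the classical Perron–Datko argument [13]. Let $x$ be an unforced solution starting at time $s$. Apply the last bound to $x$ multiplied by a ramp that rises from $0$ to $1$ on $[s,s+1]$. This gives $\|x\|_{\mathcal L_q(s,\infty)}\le C|x(s)|$. Apply it again to $y=(t-s)x$, whose forcing is $x$. This gives $\|(t-s)x\|_{\mathcal L_q(s,\infty)}\le C|x(s)|$.

The coefficients are bounded, so $|x(t)|\le C\|x\|_{\mathcal L_q(t,t+1)}\le C|x(s)|/(t-s)$. Solutions therefore halve within a fixed time, and $\gamma(1-z)$ is stable. This proves (20), whose case $d=1$ is Part 3.

If $h<dh^\star$, some $\mu$ that is not stable has $2\operatorname{Re}(1/\mu)>1/\gamma$. Equivalently, $|1-\mu/\gamma|<1$, so $\varrho>1$. Let $G_1$ be the operator from the leader to the first layer. The operator to layer $n+1$ is $G^nG_1$. From (10), $dG_1=G+(d-1)GG_1$, and thus
$$G^{n+1}=d\,G^nG_1-(d-1)G^{n+1}G_1 .$$
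Hence $\limsup_n(\sup_\sigma\|G^nG_1\|)^{1/n}\ge\varrho>1$, which proves Part 2. ∎

On a ring road of $n$ vehicles, each following its predecessor, the discrete Fourier transform reduces (10) to (11) with $\mu=(1-z)/h$ and $z^n=1$. This yields a test involving only periodic schedules.

**Corollary 1.** Let $\Sigma$ contain all switching signals, and let Assumption 2 hold. Then $h\ge h^\star$ if and only if no ring road, under any periodic schedule, has a Floquet multiplier of modulus greater than one.

*Proof.* Let $\mathcal D=\{\mu:|1-h\mu|<1\}$. By (12), $h\ge h^\star$ means that all of $\mathcal D$ is stable. In that case, continuity bounds the multipliers on $\partial\mathcal D$ by one.

Conversely, suppose the ring condition holds. Roots of unity are dense, and the logarithm of the spectral radius of a holomorphic matrix function is subharmonic. Every monodromy matrix thus has spectral radius at most one on $\mathcal D$.

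For a bounded set of matrices, the joint spectral radius is the supremum of the $n$th roots of the spectral radii of its length-$n$ products [14]. Applied to $\{\Phi(1,0;\mu):\sigma\in\Sigma\}$, this gives
$$L(\mu):=\lim_{n\to\infty}2^{-n}\ln\sup_\sigma|\Phi(2^n,0;\mu)|\le0\qquad(\mu\in\mathcal D).$$
The function $L$ is a finite decreasing limit of continuous subharmonic functions, so it is subharmonic. It is negative at small positive $\mu$, since $h^\star<\infty$. The strong maximum principle gives $L<0$ throughout $\mathcal D$, so all of $\mathcal D$ is stable. ∎

Combining the two theorems gives peak bounds at every headway above the minimum.

**Corollary 2.** Consider arbitrary synchronous switching, any $k_3\ge0$, and $h>h_{\min}$. Choose constant gains as in Theorem 1, with $hk_1\bar\tau<1$. Then $h>h^\star$, so the chain satisfies (19) for all $1\le q\le\infty$.

*Proof.* Assumption 2 holds by Remark 3. Keep the $\kappa_j$ fixed and decrease $h$ slightly to $h'$. The hypotheses of Theorem 1 persist by continuity. At $h'$, each follower is exponentially stable and the $\mathcal L_2$ gains are bounded. Part 2 of Theorem 2 gives $h^\star\le h'<h$. ∎

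## V. Analytical Case Studies

### A. String Stability with a Large Link Gain

Fix gains from Theorem 1 with $0<k_3\le2$. They remain valid as $\underline\tau\to0$. Apply $a_0=1$ on $[0,\underline\tau]$ while the first follower has lag $\underline\tau$. Afterwards, set $a_0=0$ and use lag $\bar\tau$.

As $\underline\tau\to0$, the state at the switch tends to $[0,\ 0,\ \theta(1-e^{-1-k_3})]^\top$. Hence $\|a_1\|_2$ stays bounded away from zero, while $\|a_0\|_2=\sqrt{\underline\tau}$. The link gain can therefore be arbitrarily large. Nevertheless, for each $\underline\tau>0$, the gain across any number of links is bounded.

### B. Comparison with the Common LMI

In the coordinates $(\zeta_i,\Delta_i,a_i)$, let $A_p^s,B_p^a$ be the state and predecessor-input matrices of one link. The nominal certificate of [1] requires one matrix $P^a\succ0$ with
$$2x^\top P^a(A_p^sx+B_p^av)+(C_ax)^2-v^2\le0\qquad\text{for all }x,v,p.$$
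Equality holds at $v=1$ and the equilibrium $x_p=[(1-hk_{2,p})/k_{1,p},\ h,\ 1]^\top$. The gradient must vanish there, so $(A_p^s)^\top P^ax_p=-C_a^\top$. The matrix $A_p^s$ is invertible and has second row $-C_a$. Thus $P^ax_p=[0,1,0]^\top$ in every mode.

The LMI therefore forces $(1-hk_{2,p})/k_{1,p}$ to be mode independent. For the gains simulated in [1], this ratio is $-0.4$ in all three modes. With two or more modes, the LMI is infeasible for almost all mode-dependent gains. Theorem 2 has no such constraint.

The simulation in [1] uses $\bar\tau=0.7$ s and $h=1.2$ s. With $k_3=0.5$, Theorem 1 permits every $h>0.7$ s, without synchronization or mode information. The construction takes $k_1$ small near the threshold, so spacing errors are then corrected slowly.

### C. Failure of the Frozen-Mode Test

Take two modes with $\tau=1$, $\kappa_1=\frac12$, $\kappa_2=1$, and $\kappa_3\in\{M,4M\}$, where $M\ge1$. Allow arbitrary synchronous switching. Assumption 2 holds by Remark 3. For every $h>0$, both frozen modes are Hurwitz and
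$$F(X)=X^2+\frac{2(\kappa_3-1)}hX+\frac14>0\qquad(X\ge0).$$
Each frozen mode is thus nonamplifying at every headway.

At $\mu=1$, the substitution $y=[-x-\dot x,\ -\dot x,\ \ddot x]^\top$ turns (11) into
$$\dddot x+(1+\kappa_3)\ddot x+\tfrac32\dot x+\tfrac12x=0 .$$
In the time variable $t/\sqrt M$, this is a singularly perturbed system with a stable fast mode. As $M\to\infty$, its slow modes become $x''+x/2=0$ and $x''+x/8=0$. Alternating quarter periods of these oscillators gives Floquet multipliers tending to $-2$, $-\frac12$ and $0$. Hence $\mu=1$ is not stable for large $M$.

Let $\mu_1$ be the smallest positive real number that is not stable. It exists because the stable set is open and $h^\star<\infty$. For $1/\mu_1<h<2/\mu_1$, the point $1/h$ is stable, so every finite chain is exponentially stable under arbitrary switching. Yet $h<h^\star$, so its acceleration gain grows exponentially with $N$.

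## VI. Conclusion

For $0\le k_3\le2$, arbitrary unknown switching of individual powertrain lags leaves the infimal string-stable headway of the chain at its constant-lag value $2\bar\tau/(1+2k_3)$. For synchronous switching under Assumption 2, formula (12) gives the exact threshold for arbitrary mode-dependent gains. Above it, peak errors caused by the leader are bounded independently of the platoon length, and attack residuals accumulate at most logarithmically.

The vehicle-specific threshold remains undetermined when both $k_3>2$ and $\bar\tau/\underline\tau>1+2/k_3$. Stability exactly at the thresholds, communication delays, and actuator saturation are also outside the present results.
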